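# Tracking a Fixed Switching Kalman Filter on Its Own Data: Hardness from Random Subset Sum and a Matching Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference in Switching Kalman Filters is NP-hard, but the classical reduction writes the instance into the parameters and chooses the evidence. A tracker faces a different problem: one fixed, time-invariant model, observed at every step, with data produced by the model itself. We show that this problem can also be intractable. We construct a single system, with 21 state variables, unit observation noise and no process noise, in which the optimal filter identifies one bit of the current mode with probability at least 0.99 at all late times. No polynomial time algorithm has a constant advantage over guessing this bit, unless random Subset Sum of constant density is easy.

We then give an upper bound for every time-invariant system with nonsingular observation noise. On data from the model, the Rao-Blackwellized particle filter has cost polynomial in the horizon $T$, the inverse accuracy, and the growth of the part of the state that process noise cannot reach. The exponent depends on the system. For our hard system the cost at constant accuracy is $2^{O(\sqrt T)}$. This is optimal, up to the constant in the exponent, if random Subset Sum requires exponential time. It is optimal unconditionally among algorithms that sample the posterior by pruning hypotheses.

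## 1 Introduction

A Switching Kalman Filter is a linear dynamical system whose coefficients are selected at each step by a hidden Markov chain. Such models are widely used in target tracking and fault diagnosis. After $T$ steps the posterior has one Gaussian component for each of exponentially many mode sequences. Practical filters therefore merge components [1, 2] or keep only some of them [5, 9].

Lerner and Parr [15] proved that this difficulty is computational: even approximate inference is NP-hard. Their reduction from Subset Sum builds a new network for each instance. The numbers of the instance become time-varying parameters, and the target sum becomes the only observation. A deployed filter runs on one model whose parameters do not change. It receives a measurement at every step, and those measurements are random. One may therefore hope that every fixed model can be tracked on its own data in time polynomial in $T$.

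The first part of this paper shows that the hope fails, assuming that random Subset Sum of constant density is hard. We give a fixed system without process noise in which the data almost determine a bit of the current mode, while efficient algorithms can do essentially nothing but guess it. Six state variables suffice for a constant gap. With more variables, the unavoidable error in the posterior probability approaches $1/2$, the threshold that [15] obtained for worst-case instances.

Posterior inference on typical data is known to be hard for models that grow with the input, such as neural network priors that compute a one-way function [12]. It is also known that a fixed nonlinear rule can define a complete one-way function by simulating a computer [16]. Neither method applies directly here. The model has constant size, its dynamics are linear, and the modes never react to the state. The system has to assemble a hard instance from its own coin flips while being watched. To our knowledge, no hardness result on typical data has been published for a fixed Switching Kalman Filter.

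The second part of the paper identifies the resource that such an example must use. For any time-invariant system we define the *noise-free gain* $\Lambda$, which measures growth in the directions that process noise cannot reach. If the observation noise is nonsingular, then $(T\Lambda/\epsilon)^{O(1)}$ Rao-Blackwellized particles give expected error $\epsilon$ on the model's own data. We assume neither stability, nor observability, nor irreducibility of the mode chain. Under an exponential form of the Subset Sum assumption, this determines the complexity of our example to be $2^{\Theta(\sqrt T)}$. Finally, we show that on such data no method of pruning hypotheses beats the particle filter by more than a factor polynomial in $T/\epsilon$.

Long-horizon analyses of particle filters usually rely on mixing, drift or local Doeblin conditions [6, 8, 17]. Closest to ours is the bound of Golowich et al. [11], which is stated in terms of the tail of a density ratio, in the spirit of Chatterjee and Diaconis [4]. We use a variant of that bound. Our contribution in this part is to control the density ratio for all the systems above.

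## 2 Preliminaries

A *Switching Kalman Filter (SKF)* consists of a time-homogeneous Markov chain $S_1,S_2,\ldots$ on a finite set of *modes*, a state $X_t\in\mathbb R^d$, and observations $Y_t$:

$$X_t=A_{S_t}X_{t-1}+b_{S_t}+B_{S_t}W_t,\qquad Y_t=C_{S_t}X_t+b'_{S_t}+D_{S_t}V_t .$$

The vectors $W_t,V_t$ are standard Gaussian, and $X_0$ is Gaussian, possibly degenerate. They are independent of one another and of the chain. Every $D_j$ is invertible, while $B_j$ is arbitrary. The system is fixed, and constants may depend on it.

The input is $Y=Y_{1:T}$, drawn from the model. A *hypothesis* is a mode sequence $s_{1:T}$, and $\pi$ denotes the posterior over hypotheses. A *query* is a function $\varphi(s_{1:T},y_{1:T})\in[0,1]$, and its answer is the posterior mean $\pi(\varphi)$. Events involving the continuous state are included, by taking $\varphi$ to be their probability given the hypothesis and the data.

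A *pruning algorithm of width $N$* chooses, for each $t$, a list $\mathcal L_t$ of at most $N$ sequences $s_{1:t}$, using only $Y_{<t}$ and private randomness. After seeing all of $Y$, it outputs a hypothesis $\hat S$ with $\hat S_{1:t}\in\mathcal L_t$ for every $t$. Its error is the total variation distance between $(\hat S,Y)$ and $(S,Y)$. Examples are beam search, particle filtering, likelihood weighting, and enumeration in order of prior probability [15].

In *random Subset Sum* with integer parameter $c\ge1$, we draw $\alpha_1,\ldots,\alpha_n$ uniformly from $\{0,\ldots,4^{cn}-1\}$ and $x$ uniformly from $\{0,1\}^n$. Given the $\alpha_i$ and $\sum_i\alpha_ix_i$, the task is to find a subset with that sum. An algorithm *breaks* the problem if its success probability does not tend to zero as $n\to\infty$. We consider two assumptions.

- **(SS)** For no $c$ does a randomized polynomial time algorithm break the problem.
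- **(ESS)** For every $c$ there is $\lambda>0$ such that no randomized algorithm running in time $O(2^{\lambda n})$ breaks it.

Assumption (SS) follows from the usual conjecture that Subset Sum is one-way at every constant density [13]. The polynomial time lattice attack of [14] needs numbers with on the order of $n^2$ bits.

We use the Goldreich–Levin theorem [10] in the following form. Suppose a randomized procedure predicts $\langle\mu,x\rangle \bmod 2$, for uniform $\mu\in\{0,1\}^n$, with probability at least $1/2+\gamma$. Then in time $\mathrm{poly}(n,1/\gamma)$, counting calls to the procedure as single steps, one can produce a list that contains $x$ with probability at least $1/2$.

In our lower bounds, algorithms read the binary digits of the observations. In our general upper bound we count Kalman updates.

## 3 Hardness of a fixed system

Let $e_k=0.6\cdot2^{-k}$.

**Theorem 1** *For every $k\ge1$ there is an SKF with rational parameters, dimension $3k+3$, an irreducible aperiodic mode chain, no process noise and unit observation noise, whose mode $S_t$ has a binary component $\Theta_t$ with the following properties.*

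*(a) For all large $T$, the optimal guess of $\Theta_T$ from $Y_{1:T}$ is wrong with probability at most $e_k$.*

*(b) Under (SS), every randomized polynomial time algorithm guesses $\Theta_T$ correctly with probability at most $1/2+o(1)$.*

*(c) Under (ESS), for every $\gamma>0$ there is $\lambda'>0$ such that every randomized algorithm running in time $2^{\lambda'\sqrt T}$ is correct with probability less than $1/2+\gamma$ for all large $T$.*

The system draws a secret bit at each step. A fading sensor reveals all but about $\sqrt T$ of these bits. The secrets are also added, with random weights, into a running sum. The sum is measured with a gain whose logarithm performs a random walk, so it is invisible for long stretches and later reappears with about $\sqrt T$ accurate digits. The secrets missed during such a stretch form a random Subset Sum instance.

**Proof:** The proof has four steps.

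*Step 1: the system.* At time $t$ we draw the following variables, independently and uniformly:

$$\sigma_t,\,m_t,\,f_t\in\{0,1\},\qquad r_t\in\{0,1,2,3\},\qquad g_t\in\{-1,1\}^k .$$

We call $\sigma_t$ *secret* and the others *public*. Let $p_t$ be an integer that encodes the public variables at time $t$, using a fixed one-to-one code. Put

$$\Theta_t=\sum_{u\le t}m_u\sigma_u \bmod 2,\qquad S_t=(\sigma_t,m_t,f_t,r_t,g_t,\Theta_t).$$

This is a finite Markov chain in which any mode can follow any other in exactly two steps.

Starting from $\zeta_0=1$, $z_0=w_0=0$ and $L_0=0\in\mathbb Z^k$, define

$$\zeta_t=\begin{cases}1&f_t=1\\ \zeta_{t-1}/4&f_t=0\end{cases}\qquad z_t=\frac{z_{t-1}+r_t}{4},\qquad w_t=w_{t-1}+\sigma_tz_t,\qquad L_t=L_{t-1}+g_t .$$

Thus $z_t$ has the base 4 expansion $0.r_tr_{t-1}\cdots r_1$, and $0\le w_t\le t$. Let $a$ be a large integer, chosen in Step 2, and let $G_t=at\zeta_t$. There are $k+2$ sensors, with independent standard Gaussian noises:

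$$Y^{\rm pub}_t=at\,p_t+V^{\rm pub}_t,\qquad Y^0_t=G_t\sigma_t+V^0_t,\qquad Y^i_t=2^{L^i_t}w_t+V^i_t\quad(1\le i\le k).$$

The state consists of $(t,\zeta_t,t\zeta_t)$ and the $k$ triples $2^{L^i_t}(1,z_t,w_t)$. Given $f_t$, the first triple is an affine function of its previous value, since $t\zeta_t$ equals either $(t-1)+1$ or $\big((t-1)\zeta_{t-1}+\zeta_{t-1}\big)/4$. Given $(g_t,r_t,\sigma_t)$, each remaining triple is a linear function of its previous value. Given the mode, each sensor is linear in the state. We therefore have a time-invariant SKF of dimension $3k+3$.

*Step 2: the optimal filter.* We describe a decoder, without regard to its running time. It first rounds each $Y_t^{\rm pub}/(at)$ to the nearest integer. This recovers all public variables except with probability $\sum_{t\ge1}e^{-a^2t^2/8}\le3/a$. We add this probability to the error and analyze the decoder with the true public variables.

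Fix $\beta>0$, and let $\xi=T2^{-\beta\sqrt T}$. If $L^i_T<\beta\sqrt T$ for all $i$, the decoder guesses at random. By the central limit theorem, the probability of this case tends to $\Phi(\beta)^k$, where $\Phi$ is the standard normal distribution function.

Otherwise it takes an $i$ with $L_T^i\ge\beta\sqrt T$ and computes $\hat w=2^{-L^i_T}Y^i_T$. Except with probability $o(1)$, we have $|\hat w-w_T|\le\xi$. Among all $\sigma'\in\{0,1\}^T$ with $|\sum_u\sigma'_uz_u-\hat w|\le\xi$, the decoder selects one that maximizes the likelihood of $Y^0_{1:T}$. A wrong selection requires some $\sigma'\ne\sigma$ for which both of the following hold:

1. $\sigma'$ gives $Y^0_{1:T}$ at least as much likelihood as $\sigma$ does;
2. $|\sum_u(\sigma'_u-\sigma_u)z_u|\le2\xi$.

Condition on $\sigma$ and $f$, and let $I$ be the set of positions where $\sigma'$ and $\sigma$ differ. The first event depends only on $V^0$ and the second only on $r$, so they are independent. By the Gaussian tail bound, the first has probability at most $\prod_{u\in I}\omega_u$, where $\omega_u=e^{-G_u^2/8}$.

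For the second we use the argument behind multiplicative hashing [7]. Let $v=\max I$. The integer $\rho=\sum_{j\le v}r_j4^{j-1}$ is uniform modulo $4^v$, and $z_u\equiv\rho/4^u \pmod 1$ for $u\le v$. Hence

$$\sum_{u\in I}(\sigma'_u-\sigma_u)z_u\equiv\frac{\rho}{4^v}\sum_{u\in I}(\sigma'_u-\sigma_u)4^{v-u}\pmod 1 .$$

The last sum is odd, so modulo 1 the left side is uniform on the multiples of $4^{-v}$. The second event thus has probability at most $4\xi+4^{-v}$. There are $2^{v-1}$ sets $I$ with maximum $v$, and summing over all nonempty $I$ gives the bound

$$4\xi\exp\Big(\sum_{u\le T}\omega_u\Big)+\sum_{v\le T}2^{-v}\omega_v . \tag{1}$$

We now average over $f$. A run of $j$ zeros has probability $2^{-j}$, so $P(\zeta_u\le y)\le\sqrt y$ for all $y>0$. Let $\Xi\ge0$ be an independent variable with $P(\Xi\ge y)=e^{-y^2/8}$. Since $E\,\Xi^2=8$,

$$E\,\omega_u=P(G_u\le\Xi)\le E\sqrt{\Xi/(au)}\le 2/\sqrt{au}.$$

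The second term of (1) therefore has mean at most $2/\sqrt a$. Also $E\sum_{u\le T}\omega_u\le4\sqrt{T/a}$, so this sum is at most $\beta\sqrt T/2$ except with probability $8/(\beta\sqrt a)$. When it is, the first term of (1) is $o(1)$, because $\ln2>1/2$.

The decoder's guess of $\Theta_T$ is thus wrong with probability at most

$$\tfrac12\Phi(\beta)^k+\frac3a+\frac2{\sqrt a}+\frac8{\beta\sqrt a}+o(1).$$

Choosing $\beta$ small and then $a$ large makes this less than $e_k$ for all large $T$, which proves (a). The same calculation shows that the decoder recovers the entire sequence $S_{1:T}$ with probability at least $1-2e_k\ge0.4$. The system is now fixed.

*Step 3: finding hidden secrets.* If $G_t\le1$, the density of $Y^0_t$ exceeds $1/5$ on $[0,1]$ for both values of $\sigma_t$. We may therefore generate $Y^0_t$ using an auxiliary coin with heads probability $1/5$, tossed independently at every step. Call $t$ *erased* if $G_t\le1$ and the coin shows heads. At an erased time, $Y^0_t$ is uniform on $[0,1]$, regardless of $\sigma_t$. If $G_t\le1$ and the coin shows tails, $Y_t^0$ is drawn from the normalized remainder of its density.

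We claim that for every $\gamma>0$ there are positive rationals $K,\eta,\nu$ with the following property. Put $\ell=\lceil K\sqrt T\rceil$ and $n=\lfloor\nu\sqrt T\rfloor$. For large $T$, with probability at least $1-\gamma/4$, there are erased times $t_1<\cdots<t_n\le T$ such that

- $t_1\ge\ell$, and consecutive times differ by at least $\ell$;
- $L^i_t\le-\eta\sqrt T$ for all $i$ and all $t\in[t_1,t_n]$;
- $L^i_t\le K\sqrt T$ for all $i$ and all $t\le T$.

We call such a choice of times a *layout*.

To prove the claim, recall that a $k$-dimensional Brownian motion almost surely visits the open negative orthant before time 1, by Blumenthal's zero-one law. By continuity it stays strictly inside the orthant on some interval. Donsker's theorem now gives $K$ and $\eta$ such that, with probability at least $1-\gamma/8$ for large $T$, the third condition holds and there is an interval $J$ of at least $\eta T$ steps on which every $L^i_t\le-\eta\sqrt T$. Condition on $g$, and so on $J$.

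Let $q=\lceil\log_4(aT)\rceil$. Call $t$ *marked* if $f_{t-q}=1$, $f_{t-q+1}=\cdots=f_t=0$, and the coin at $t$ shows heads. A marked time is erased, and each time $t>q$ is marked with probability at least $1/(20\sqrt{aT})$. For two distinct times, the marking events are disjoint if the times differ by at most $q$, and independent otherwise.

Cut $J$ into blocks of $\ell$ steps, and consider the even-numbered full blocks. There are $\Omega(\sqrt T)$ of them. The number of marked times in one of them has mean $\theta\ge K/(20\sqrt a)$ and second moment at most $\theta+\theta^2$. It is therefore positive with probability at least $\theta/(1+\theta)$. Different even blocks are independent, because $q\le\ell$. So for a small enough $\nu$, with probability $1-o(1)$ at least $n$ of them contain a marked time. Taking one marked time from each of $n$ such blocks proves the claim.

Note that the layout is computed in polynomial time from $f$, $g$ and the auxiliary coins. It is independent of $\sigma$, $m$ and $r$.

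*Step 4: the reduction.* Suppose that an algorithm with running time $\tau(T)$ guesses $\Theta_T$ with probability at least $1/2+\gamma$ for infinitely many $T$. Take the constants of Step 3, and choose an integer $c$ such that $cn\ge\ell$ for all large $T$.

We are given a Subset Sum instance $\alpha_1,\ldots,\alpha_n$, $\Sigma=\sum_j\alpha_jx_j$, and a uniform vector $\mu\in\{0,1\}^n$. We show how to predict $\langle\mu,x\rangle\bmod2$.

Draw $f$, $g$ and the auxiliary coins, and look for a layout as in Step 3. If none is found, answer arbitrarily. Otherwise, for each $j$:

- set $r_{t_j},r_{t_j-1},\ldots,r_{t_j-\ell+1}$ to the first $\ell$ base 4 digits of $\alpha_j4^{-cn}$;
- set $m_{t_j}=\mu_j$;
- regard $\sigma_{t_j}$ as the unknown bit $x_j$.

Draw all other discrete variables uniformly. The digit windows are disjoint, so all discrete variables have exactly their joint distribution in the model. Moreover,

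$$|z_{t_j}-\alpha_j4^{-cn}|\le4^{-\ell}.$$

We now simulate the sensors without knowing $x$. The sensor $Y^{\rm pub}$ uses only public variables. The sensor $Y^0$ can be generated exactly, because the unknown secrets lie at erased times. For the sensors $Y^i_t$ we need a substitute for $w_t$.

- For $t<t_1$, we know $w_t$ exactly.
- For $t_1\le t<t_n$, we use $0$. This changes the mean of $Y^i_t$ by at most $T2^{-\eta\sqrt T}$.
- For $t\ge t_n$, we use $\Sigma4^{-cn}$ plus the contribution of the known secrets. This changes the mean by at most $2^{K\sqrt T}n4^{-\ell}\le n2^{-K\sqrt T}$.

The noise has unit variance. Hence, given all discrete variables, the simulated and true observations are within $o(1)$ in total variation. Generating as many digits as the algorithm can read, with a further error of $o(1)$, takes time polynomial in $T$ and $\tau(T)$.

Run the algorithm, and add to its answer the known terms $m_u\sigma_u$ modulo 2. The result equals $\langle\mu,x\rangle \bmod 2$ with probability at least $1/2+\gamma-\gamma/4-o(1)\ge1/2+\gamma/2$. For at least a $\gamma/4$ fraction of the pairs $(\alpha,x)$, the conditional success probability is then at least $1/2+\gamma/4$. Applying the Goldreich–Levin theorem and checking its candidates, we solve the instance with probability at least $\gamma/8$.

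Given $n$, we try each of the $O(n)$ horizons $T$ with $\lfloor\nu\sqrt T\rfloor=n$. This breaks random Subset Sum with parameter $c$, in time polynomial in $n$ and in the largest $\tau(T)$ used. A polynomial $\tau$ contradicts (SS). Since $\sqrt T=O(n)$, the choice $\tau(T)=2^{\lambda'\sqrt T}$ contradicts (ESS) when $\lambda'$ is small enough. This proves (b) and (c). ∎

The case $k=6$ is the system described in the abstract. The theorem also limits the approximation of posterior probabilities.

**Corollary 2** *Assume (SS). For the system of Theorem 1, let $p=P(\Theta_T=1\mid Y_{1:T})$. Every estimate $\hat p\in[0,1]$ computed in randomized polynomial time satisfies*

$$E|\hat p-p|\ge\tfrac12(1-2e_k)^2-o(1).$$

**Proof:** Guess 1 with probability $\hat p$. The guess is correct with probability

$$\tfrac12+E\big[(2p-1)(\hat p-\tfrac12)\big]\ge\tfrac12+\tfrac12E(2p-1)^2-E|\hat p-p| .$$

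By Theorem 1(a), $E|2p-1|\ge1-2e_k$. Now apply Jensen's inequality and Theorem 1(b). ∎

The bound tends to $1/2$ as $k$ grows, and the constant estimate $1/2$ never has a larger error. For pruning algorithms, no complexity assumption is needed.

**Corollary 3** *For the system of Theorem 1, every pruning algorithm with error at most $0.1$ has width $2^{\Omega(\sqrt T)}$.*

**Proof:** By Step 2, $E\max_s\pi(s)\ge0.4$. Given $Y$, the output $\hat S$ is independent of the true sequence $S$. Therefore

$$P(\hat S=S)\ge E\sum_s\pi(s)^2-0.1\ge0.06 .$$

Apply Step 3 with $\gamma=0.04$. Condition on a layout, on the auxiliary coins, and on all the independent discrete draws except $\sigma_{t_1},\ldots,\sigma_{t_n}$. As in Step 4, the law of $Y_{<t_n}$ is within $o(1)$ of a law that does not depend on these $n$ uniform bits. So $\mathcal L_{t_n}$ contains $S_{1:t_n}$ with probability at most $N2^{-n}+o(1)$. It follows that $0.06\le0.01+N2^{-n}+o(1)$. ∎

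## 4 Approximate inference

### 4.1 The noise-free gain

Our construction stores many digits in one variable and later magnifies them. Process noise would destroy those digits. We now show that every fixed system which is hard on its own data must have superpolynomial noise-free amplification.

A *path* is a sequence of modes $w=(j_0,\ldots,j_l)$ whose transitions have positive probability. Along it, consider the recursion

$$x_i=A_{j_i}x_{i-1}+B_{j_i}e_i\qquad(1\le i\le l),$$

with arbitrary *controls* $e_i$. Let $A_w=A_{j_l}\cdots A_{j_1}$, and let $R(w)$ be the subspace of end points $x_l$ that can be reached from $x_0=0$.

For a recurrent mode $j$, let $\mathcal N_j$ be the sum of the spaces $R(w)$ over all paths of recurrent modes ending at $j$. These are the directions that noise can reach. For each transition $i\to j$ between recurrent modes, $\mathcal N_j$ contains both $A_j\mathcal N_i$ and the range of $B_j$. Let $\Pi_j$ be the orthogonal projection onto $\mathcal N_j^\perp$.

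The *noise-free gain* $\Lambda=\Lambda(T,\epsilon)$ is the least number $\Lambda\ge1$ such that, with probability at least $1-\epsilon/32$,

$$\|\Pi_{S_v}A_{S_v}\cdots A_{S_{u+1}}\|\le\Lambda\quad\text{for all }u\le v\le T\text{ with }S_u\text{ recurrent}. \tag{2}$$

We also need the directions that no sensor can see. Call $x_0$ *silent* on $w$ if, with zero controls, $C_{j_i}x_i=0$ for $0\le i\le l$. Let $\mathcal U_j$ be the space of vectors that are silent on every path starting at $j$. Then $A_j\mathcal U_i\subseteq\mathcal U_j$ for each transition $i\to j$.

A path is *revealing* if $A_wx\in\mathcal U_{j_l}$ for every $x$ that is silent on it. A path of recurrent modes is *cancelling* if $A_w\mathcal N_{j_0}\subseteq R(w)$. On a cancelling path, controls can steer any vector of $\mathcal N_{j_0}$ to zero. These notions resemble the weak observability and controllability conditions of Bougerol [3], but such paths always exist.

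**Lemma 4** *A revealing path starts at every mode, and every recurrent class contains a cancelling path.*

**Proof:** Among paths starting at a given mode, choose $w$ to minimize the dimension of $Q(w)=\{A_wx: x\text{ is silent on }w\}$. Suppose that some vector of $Q(w)$ lies outside $\mathcal U_{j_l}$. Append a path on which that vector is not silent. The new space $Q$ is a linear image of a proper subspace of $Q(w)$, contradicting minimality.

Within a recurrent class, choose $w$ to minimize

$$\dim\big(A_w\mathcal N_{j_0}+R(w)\big)-\dim R(w).$$

If this is positive, some path $v$ in the class, ending at $j_0$, has $A_wR(v)\not\subseteq R(w)$. Prepend $v$ to $w$. The second space becomes $A_wR(v)+R(w)$, which is strictly larger. The first space does not grow, by the invariance of the spaces $\mathcal N_j$. This again contradicts minimality. ∎

### 4.2 Sampling hypotheses

The Rao-Blackwellized particle filter (RBPF) [5, 9] maintains $N$ mode sequences, each with its own Kalman filter. Initially it draws $N$ independent copies of $S_1$. At time $t$ it weights each sequence by $p(y_t\mid s_{1:t},y_{<t})$. If $t<T$, it then draws $N$ sequences independently according to the weights, and extends each by one step of the mode chain. Let $\hat\pi$ be the final weighted distribution. The cost is $NT$ Kalman updates.

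The *error* of the RBPF is $\sup_\varphi E|\hat\pi(\varphi)-\pi(\varphi)|$, where the expectation covers both the data and the algorithm. Drawing one hypothesis from $\hat\pi$ gives a pruning algorithm with at most this error.

The error depends on how much later evidence can raise the probability of a partial hypothesis. Define

$$h_t(s_{1:t})=\frac{P(s_{1:t}\mid Y_{1:T})}{P(s_{1:t}\mid Y_{<t})},\qquad H=\max_{t\le T}h_t(S_{1:t}),$$

with $h_t=0$ on impossible sequences. The following lemma is a variant of the coverage bound of [11]. Its proof uses the standard martingale decomposition of a particle filter [6].

**Lemma 5** *For every $M>0$, the RBPF with $N$ particles has error at most $8\big(P(H>M)+\sqrt{3TM/N}\big)$.*

**Proof:** First fix the data. Let $\eta_t$ be the law of $S_{1:t}$ given $y_{<t}$, and let $\hat\eta_t$ be the empirical distribution of the particles before they are weighted. Put

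$$\ell_t(s_{1:t})=\frac{p(y_t\mid s_{1:t},y_{<t})}{p(y_t\mid y_{<t})},\qquad Z_1=1,\qquad Z_{t+1}=Z_t\,\hat\eta_t(\ell_t),\qquad Z=Z_{T+1}.$$

Induction on $t$ gives $E[Z_t\hat\eta_t(F)]=\eta_t(F)$ for every function $F$. In particular, $Z\hat\pi(\varphi)$ has mean $\pi(\varphi)$.

Let $\psi=\varphi\cdot\mathbf 1\{\max_th_t\le M\}$ and $\psi_t(s_{1:t})=h_t(s_{1:t})\,\pi(\psi\mid s_{1:t})$. Then $0\le\psi_t\le\min(h_t,M)$, and

$$\psi_t(s_{1:t})=\ell_t(s_{1:t})\sum_{s_{t+1}}P(s_{t+1}\mid s_t)\,\psi_{t+1}(s_{1:t+1}).$$

So $Z_t\hat\eta_t(\psi_t)$ is a martingale that starts from $\pi(\psi)$ at time 0 and ends at $Z\hat\pi(\psi)$.

Keep its increment at time $t$ only if $Z_t\le3$, a condition determined by earlier generations. The particles of generation $t$ are conditionally independent, so the retained increment has second moment at most

$$\frac3N\,E\big[Z_t\hat\eta_t(\psi_t^2)\big]\le\frac{3M}N\,\eta_t(h_t)=\frac{3M}N .$$

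The sum of the retained increments thus has mean absolute value at most $\sqrt{3TM/N}$.

Now average over the data. Let $\beta=P(H>M)+\sqrt{3TM/N}$ and $\delta=P(\max_{t\le T}Z_t>3)$. No increment is dropped outside an event of probability $\delta$, so

$$E\big(\pi(\varphi)-Z\hat\pi(\varphi)\big)_+\le\beta+\delta . \tag{3}$$

When the data are drawn from the model, $Z_t$ is itself a martingale with mean 1, because each particle's predictive density integrates to 1. Doob's inequality and (3) with $\varphi=1$ give

$$2\delta\le E(Z-1)_+=E(1-Z)_+\le\beta+\delta .$$

Hence $\delta\le\beta$. By (3) and unbiasedness, $E|Z\hat\pi(\varphi)-\pi(\varphi)|\le4\beta$, and in particular $E|Z-1|\le4\beta$. The triangle inequality completes the proof. ∎

### 4.3 A bound for every system

**Theorem 6** *For every SKF (with nonsingular observation noise, as in Section 2) there is a constant $\kappa$ with the following property. For all $T\ge2$ and $0<\epsilon\le1/2$, the RBPF with at least $(T\Lambda/\epsilon)^\kappa$ particles has error at most $\epsilon$ on data from the model.*

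**Proof:** Write "poly" for any quantity bounded by a constant power of $T\Lambda/\epsilon$. By Lemma 5, it suffices to find $M=\mathrm{poly}$ with $P(H>M)\le\epsilon/16$.

Using Lemma 4, fix for each mode a path that starts there and contains both a revealing and a cancelling subpath. These finitely many paths have bounded length and positive probability. We can therefore choose $n=O(\log(T/\epsilon))$ so that, except with probability $\epsilon/64$:

- every $n$ consecutive steps in $[1,T]$ contain one of the fixed paths;
- $X_0$ and all $W_t,V_t$ with $t\le T$ have norm at most $n$.

Call the outcome *good* if these two conditions and (2) hold. Note that any product of $O(n)$ mode matrices has poly norm. Fix a time $t$.

*Step 1: the future is insensitive to small changes of the state.* Fix a mode sequence from a good outcome. The laws of $Y_{\ge t}$ started from $X_t=x$ and from $X_t=x'$ are Gaussians with a common nonsingular covariance. We claim that their Mahalanobis distance is at most

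$$\Gamma\cdot\mathrm{dist}(x-x',\mathcal U_{S_t}),\qquad\text{where }\Gamma=\mathrm{poly}. \tag{4}$$

A shift in $\mathcal U_{S_t}$ does not change the law, so it suffices to bound the effect of a shift $\Delta$ by $\Gamma\|\Delta\|$. Choose any controls $e_i$, and put $\Delta_t=\Delta$ and $\Delta_i=A_{S_i}\Delta_{i-1}+B_{S_i}e_i$. Shifting $X_t$ by $\Delta$ has the same effect on $Y_{\ge t}$ as shifting each $W_i$ by $-e_i$ and each $V_i$ by $D_{S_i}^{-1}C_{S_i}\Delta_i$. The Mahalanobis distance is at most the Euclidean norm of all these noise shifts. So we need only keep every $\|e_i\|$ and $\|\Delta_i\|$ below $\mathrm{poly}\cdot\|\Delta\|$.

Cut $(t,T]$ into windows of $n$ steps, the last possibly shorter. In the $r$-th full window, select an occurrence $[u_r,v_r]$ of one of the fixed cancelling paths. During it, use controls of norm $O(\|\Delta_{u_r}\|)$ to steer the $\mathcal N_{S_{u_r}}$ component of $\Delta_{u_r}$ to zero. Use zero controls elsewhere.

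All contributions of the controls stay in the spaces $\mathcal N_j$. By (2),

$$\|\Pi_{S_{u_r}}\Delta_{u_r}\|=\|\Pi_{S_{u_r}}A_{S_{u_r}}\cdots A_{S_{u_1+1}}\Delta_{u_1}\|\le\Lambda\|\Delta_{u_1}\|\le\mathrm{poly}\cdot\|\Delta\| .$$

Only this component survives until $v_r$, so $\|\Delta_{v_r}\|\le\mathrm{poly}\cdot\|\Delta\|$, uniformly in $r$. Each stretch without controls starts at $t$ or at some $v_r$ and lasts at most $2n$ steps. This proves (4).

*Step 2: the past leaves few candidates for the state.* We construct a set $\mathcal K_t$ of poly many pairs $(j,x)$, depending only on $Y_{<t}$. On a good outcome it will contain a pair $(S_t,\tilde x)$ with

$$\mathrm{dist}(X_t-\tilde x,\mathcal U_{S_t})\le1/\Gamma . \tag{5}$$

Suppose the outcome is good. If $t\le n$, then $X_t$ lies within poly distance of the origin. Otherwise one of the fixed revealing paths $w$ occurs at times $[u,v]\subseteq[t-n,t-1]$. For $u\le i\le t$, put $X_i^\circ=A_{S_i}\cdots A_{S_{u+1}}X_u$. Both $X_i-X^\circ_i$ and $Y_i-C_{S_i}X_i^\circ$ have poly norm.

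Because $w$ is revealing, the vectors $C_{S_i}X^\circ_i$ for $u\le i\le v$ determine $X^\circ_v$ modulo $\mathcal U_{S_v}$. They do so through a linear map $F_w$ that depends only on $w$. Consequently $X_t$ lies, modulo $\mathcal U_{S_t}$, within poly distance of

$$A_{S_t}\cdots A_{S_{v+1}}F_w(Y_u,\ldots,Y_v).$$

This center is determined by $Y_{<t}$ and the last $n+1$ modes. Given $Y_{<t}$, there are thus poly many possible centers. Cover the ball of poly radius around each by a net of accuracy $1/\Gamma$, and pair every net point with every mode. Since $d$ is fixed, this gives the required set $\mathcal K_t$.

On every outcome, good or not, let $\tilde x$ be the candidate for mode $S_t$ that minimizes the left side of (5). It is a function of $(Y_{<t},S_t,X_t)$.

*Step 3: bounding $h_t$.* Let $q_x$ denote the law of $(S_{>t},Y_{\ge t})$ when the system starts at time $t$ from mode $S_t$ and state $x$. The law of $S_{>t}$ does not depend on $x$. Bayes' rule therefore gives

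$$h_t(S_{1:t})=\frac{p(Y_{\ge t}\mid S_{1:t},Y_{<t})}{q_{X_t}(Y_{\ge t})}\cdot\frac{q_{X_t}(Y_{\ge t}\mid S_{>t})}{q_{\tilde x}(Y_{\ge t}\mid S_{>t})}\cdot\frac{q_{\tilde x}(S_{>t}\mid Y_{\ge t})}{q_{X_t}(S_{>t}\mid Y_{\ge t})}\cdot\frac{q_{\tilde x}(Y_{\ge t})}{p(Y_{\ge t}\mid Y_{<t})}.$$

Given $(S_{1:t},Y_{<t},X_t)$, the true law of the future is $q_{X_t}$. So the first and third factors each have mean at most 1. The fourth is at most the sum of the corresponding ratios over all of $\mathcal K_t$, and so has mean at most $|\mathcal K_t|$.

Given also $S_{>t}$, the second factor is a Gaussian likelihood ratio. Its conditional mean is $\exp(\rho^2)$, where $\rho$ is the Mahalanobis distance. Thus its product with $\mathbf 1\{\rho\le1\}$ has mean less than 3. By (4) and (5), $\rho\le1$ on good outcomes.

Apply Markov's inequality to each factor at level $\delta=\epsilon/(256T)$, and take a union bound over $t$. With $M=3\max_t|\mathcal K_t|/\delta^4=\mathrm{poly}$, we obtain

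$$P(H>M)\le\frac\epsilon{32}+\frac\epsilon{64}+4T\delta=\frac\epsilon{16}.\qquad∎$$

The theorem gives polynomial cost whenever the products in (2) grow at most polynomially with their length. This covers systems without process noise whose mode matrices are all orthogonal, or all upper triangular with unit diagonal. It also covers arbitrary mode matrices when $\mathcal N_j=\mathbb R^d$ for every recurrent $j$, since then $\Lambda=1$. In particular, the degenerate process noise in Theorem 1 cannot be avoided.

**Corollary 7** *For the system of Theorem 1 and any fixed $\epsilon>0$, the probability $P(\Theta_T=1\mid Y_{1:T})$ can be estimated with expected error $\epsilon$ in time $2^{O(\sqrt T)}$. Under (ESS), time $2^{\Omega(\sqrt T)}$ is necessary whenever $\epsilon<\frac12(1-2e_k)^2$.*

**Proof:** The mode matrices are block diagonal. On the block $(t,\zeta_t,t\zeta_t)$, their absolute row sums are at most 1. On the block of sensor $i$, a product over $(u,v]$ has norm $O(T)\,2^{L^i_v-L^i_u}$. Kolmogorov's maximal inequality gives $\Lambda=2^{O(\sqrt T)}$, and we apply Theorem 6 with accuracy $\epsilon/2$.

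The bound also holds for bit operations. Each particle's state is a rational vector with $O(T)$ bits, and its log-weight is an explicit quadratic. Working with polynomially many bits changes each resampling distribution by at most $2^{-T}$ in total variation, which is negligible over $2^{O(\sqrt T)}$ draws.

The lower bound follows from Theorem 1(c) by the argument of Corollary 2. ∎

### 4.4 Comparison with other pruning rules

Lerner and Parr [15] found that enumerating hypotheses can greatly outperform sampling them when a rare fault occurs. On data from the model, the advantage of any pruning rule over the RBPF is limited.

**Theorem 8** *Fix an SKF and a horizon $T$. If some pruning algorithm of width $N$ has error at most $\epsilon$, then the RBPF with at least $3T^2N/\epsilon^3$ particles has error at most $24\epsilon$.*

**Proof:** For each fixed $s_{1:t}$ we have $E[h_t(s_{1:t})\mid Y_{<t}]\le1$. Given $Y_{<t}$, the list $\mathcal L_t$ is independent of the later data. Let $M=TN/\epsilon$. By Markov's inequality, the probability that some member of some list $\mathcal L_t$ has $h_t>M$ is at most $\epsilon$.

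Hence $\max_th_t(\hat S_{1:t})>M$ with probability at most $\epsilon$. The law of $(\hat S,Y)$ is within $\epsilon$ of that of $(S,Y)$, so $P(H>M)\le2\epsilon$. Now apply Lemma 5. ∎

This is consistent with the experiments in [15]. To control the error conditionally on a fault of probability $p$, our bounds require $\epsilon$ to be small compared with $p$.

## 5 Discussion and conclusions

Assuming that random Subset Sum is hard, inference in a Switching Kalman Filter can be intractable without a growing model, time-varying parameters, missing measurements or unlikely evidence. One system of constant size produces hard instances as it runs. Theorem 6 shows that any such system with nonsingular observation noise must have superpolynomial amplification in directions that process noise does not reach. The polynomial dependence on this amplification is necessary for pruning algorithms, and under (ESS) it is necessary for all algorithms.

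Several questions remain. A large noise-free gain is necessary for hardness, but we have not shown that it is sufficient, so our results do not classify individual systems. The exponent in Theorem 6 may be large, and the theorem does not address misspecified models. Finally, when the noise-free gain is exponential in $T$, our upper bound does not improve on enumeration. We do not know whether some fixed system requires time $2^{\Omega(T)}$ on its own data, or whether the square root in the exponent is a general limit.
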